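# A Short Proof of the Regret Bound for ZOOM

Claude

*Autonomous unpublished manuscript*

## Abstract

ZOOM is an algorithm that locates the input at which a noisy non-decreasing function $\psi$ takes a prescribed value. Audiffren showed that, with $T$ samples, its simple regret is at most $C_\psi\sqrt{\log T\log\log T/T}$ with probability at least $1-2/T$. We give a simpler proof under the same assumption. It looks only at the first grid of the algorithm's tree, and counts how many of its arms receive a first pull, a second pull, and so on. The argument has no asymptotic step and gives an explicit constant. It also shows that a slightly finer grid removes the factor $\log\log T$, and we check that the resulting rate is optimal at this confidence level.

## 1 Introduction

In the Threshold Estimation Problem (TEP), an agent queries an unknown non-decreasing function $\psi$ at $T$ inputs of its choice. A query at $s$ returns a random bit of mean $\psi(s)$. The agent must then name an input where $\psi$ is close to a target $\mu_*$. The standard example comes from psychophysics, where $\psi(s)$ is the probability that an observer detects a stimulus of intensity $s$.

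Audiffren (2023) proposed the algorithm ZOOM for this problem. It searches a tree of nested grids, alternating between a careful test and a fast one. The main theorem of that paper (Theorem 4 there) bounds the simple regret by $C_\psi\sqrt{\log T\log\log T/T}$ whenever the Dini derivatives of $\psi$ at the threshold are positive and finite. The harder case is the one in which the careful test never leads out of the first grid. The original proof handles it by showing that, for large $T$, the most pulled arm is one of the two arms next to the threshold.

**Contributions.** We show that there is no need to identify the most pulled arm. With high probability, an arm of the first grid receives an $n$-th pull only if its regret is at most $r_n=\sqrt{12\log T/n}$. We use this fact twice. First, few arms receive an $n$-th pull, so the budget forces some arm to be pulled many times. Second, an arm pulled many times has small regret.

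For grids of $K$ cells, this count gives
$$\mathcal R_T\le\max\left\{\frac LK,\ \frac{144\,K\log T}{c\,T}\right\},$$
where $c$ and $L$ bound the slopes of the chords of $\psi$ through the threshold (Theorem 3). Substituting Audiffren's value of $K$ gives the original theorem in full. The only outside results used in the proof are the inequalities of Hoeffding and Pinsker.

## 2 The Threshold Estimation Problem

**Notation.** The setting is that of Audiffren (2023). Let $\mathbb I=[0,1]$, let the response function $\psi:\mathbb I\to[0,1]$ be continuous and non-decreasing, and let $\psi(0)<\mu_*<\psi(1)$. The threshold $s_*$ satisfies $\psi(s_*)=\mu_*$.

The agent knows $T$ and $\mu_*$. In each of $T$ rounds it pulls an arm $s\in\mathbb I$ and observes an independent Bernoulli variable of mean $\psi(s)$. It then returns an arm $\hat s$. The gap of an arm and the simple regret are
$$\Delta(s)=|\psi(s)-\mu_*|,\qquad \mathcal R_T=\Delta(\hat s)\le1 .$$

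We write $\mathsf{kl}(p,q)$ for the Kullback–Leibler divergence between Bernoulli laws. Pinsker's inequality states that $\mathsf{kl}(p,q)\ge2(p-q)^2$. Hoeffding's inequality states that the mean of $n$ independent Bernoulli($p$) variables differs from $p$ by more than $x$ with probability at most $2e^{-2nx^2}$ (see Lattimore and Szepesvári, 2020, for both).

### 2.1 Smoothness of the response function

We keep the original assumption.

**Assumption 1.** *The four Dini derivatives of $\psi$ at $s_*$ are positive and finite. Equivalently,*
$$0<\liminf_{s\to s_*}\frac{\Delta(s)}{|s-s_*|}\le\limsup_{s\to s_*}\frac{\Delta(s)}{|s-s_*|}<\infty .$$

Monotonicity makes these bounds global. This is Lemma 14 of Audiffren (2023), and we include its short proof.

**Lemma 1.** *Under Assumption 1, there are constants $0<c\le1\le L$, depending only on $\psi$ and its threshold, such that*
$$c\,|s-s_*|\le\Delta(s)\le L\,|s-s_*|\qquad\text{for all }s\in\mathbb I. \tag{1}$$

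**Proof.** Choose $a,\delta\in(0,1]$ and $b<\infty$ such that $\Delta(s)/|s-s_*|\in[a,b]$ when $0<|s-s_*|\le\delta$. When $\delta<|s-s_*|\le1$, monotonicity gives $a\delta\le\Delta(s)\le1$. Take $c=a\delta$ and $L=\max(b,1/\delta)$. ■

## 3 Related Works

**Threshold estimation.** The closest work is Audiffren (2023), which contains the only earlier proof of the theorem that we know of. ZOOM builds on the algorithm DOS (Audiffren, 2021). Besides Lemma 1, we keep two ideas from the analysis of ZOOM: one correct zoom is enough, and the careful test limits the pulls of an arm in terms of its gap. Both are proved below.

**Most pulled arms.** Bubeck et al. (2011) study the recommendation of the most pulled arm, and obtain simple regret of order $\sqrt{K\log T/T}$ for $K$ unstructured arms. Counting how many well-separated arms can have a small gap is the idea behind the zooming dimension of Kleinberg et al. (2008). Our count combines these two ideas with the usual tail-sum formula and the familiar summation of confidence widths.

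**Other related works.** The discrete version of the TEP is noisy binary search with monotone probabilities (Karp and Kleinberg, 2007; Gretta and Price, 2023). For the related task of finding a level set of a monotone Hölder function, Cheshire et al. (2020) obtain expected regret of order $\sqrt{\log T/T}$ by binary search with backtracking. That rate is therefore not new in itself. These works study other algorithms and give no guarantee for ZOOM.

## 4 Contributions

We recall the algorithm in Section 4.1 and give the complete proof of the upper bound in Section 4.2. Section 4.3, on optimality, is not needed for that proof.

### 4.1 ZOOM

**Grids.** Fix an integer $K\ge2$. The *root* grid is $\{0,1/K,\dots,1\}$. A *cell* is the interval between two consecutive arms of a grid. Every cell carries a subgrid that cuts it into $K$ equal cells, and so on recursively. Each arm of each grid has a number of pulls $N$ and an empirical mean $\hat\mu$.

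**Noisy comparisons.** Odd rounds use the *careful test*
$$|\hat\mu-\mu_*|>\mathcal B_T(N)\doteq\sqrt{\frac{3\log T}{2N}}, \tag{2}$$
and even rounds use the *fast test*
$$\mathsf{kl}(\hat\mu,\mu_*)>\frac{2\log(T/N)}{N}. \tag{3}$$
An arm that passes the test of the current round is labelled *low* if $\hat\mu<\mu_*$, and *high* if $\hat\mu>\mu_*$. By convention, the first arm of each grid is low and the last is high. All other arms, including unpulled interior arms, are unlabelled.

**One round.** Every round starts at the root and proceeds as follows.

1. Inspect the middle arm, of index $\lfloor K/2\rfloor$. If it is unpulled, select the cell on its right. Otherwise scan outward from it and select the last cell crossed:
   - if its mean is at least $\mu_*$, move left to the first arm that is unpulled or has mean below $\mu_*$;
   - if its mean is below $\mu_*$, move right to the first arm that is unpulled or has mean above $\mu_*$.
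2. If the selected cell has a low left endpoint and a high right endpoint, *zoom*: go to its subgrid and return to step 1.
3. Otherwise pull an endpoint. Pull the right one if the left is low, and the left one if the right is high. Failing that, pull an unpulled endpoint (left first), or a random endpoint if both have been pulled.

**Output.** ZOOM returns a most pulled arm of the deepest grid reached with the careful test. Appendix A relates these conventions to the original description. The grid size proposed by Audiffren (2023), defined for $T\ge3$, is
$$K=\lfloor1/\rho_T\rfloor,\qquad\rho_T\doteq\sqrt{\frac{\log T\log\log T}{T}}. \tag{4}$$
Applying $\log x\le x/e$ to $x=\log T$ and to $x=\sqrt T$ gives $\rho_T^2\le4/e^3<1/4$, so this $K$ is at least $2$.

We use only two facts about the algorithm. Both are deterministic.

**Lemma 2.**

*(i) A root arm that satisfies (2) is not pulled, in either an odd or an even round.*

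*(ii) Either $\hat s$ lies in a root cell whose left and right endpoints were labelled low and high under the careful test, or at least $T/2$ pulls are made at the root and $\hat s$ is a most pulled root arm.*

**Proof.** (i) Step 1 never selects a cell with a high left endpoint or a low right endpoint. (If the middle arm is unpulled, so is the whole grid.) Hence step 3 always pulls an unlabelled arm. An arm that satisfies (2) is labelled in both kinds of rounds, because Pinsker's inequality gives $\mathsf{kl}(\hat\mu,\mu_*)>3\log T/N$, which implies (3).

(ii) If some odd round zooms, the output grid lies inside a root cell entered with the careful test. If none does, every odd round pulls a root arm and the output grid is the root. ■

### 4.2 Regret Upper Bound

Part (b) below is Theorem 4 of Audiffren (2023), with an explicit constant.

**Theorem 3 (Regret Upper Bound).** *Let $T\ge3$, let $\psi$ satisfy Assumption 1, and put $C_\psi=\max\{2L,144/c\}$ with $c,L$ as in Lemma 1.*

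*(a) If ZOOM is run with $2\le K\le T$, then with probability at least $1-2/T$,*
$$\mathcal R_T\le\max\left\{\frac LK,\ \frac{144\,K\log T}{c\,T}\right\}. \tag{5}$$

*(b) If ZOOM is run with $K$ as in (4), then with probability at least $1-2/T$,*
$$\mathcal R_T\le C_\psi\sqrt{\frac{\log T\log\log T}{T}} .$$

**Proof.**

*Step 1. An arm that is pulled often has a small gap.* Draw $T$ observations in advance for each of the $K-1$ interior root arms, to be revealed in order as the arm is pulled. (The two end arms are always labelled, hence never pulled.) Let $\hat\mu_n(s)$ be the mean of the first $n$ observations of $s$. By Hoeffding's inequality, the event
$$|\hat\mu_n(s)-\psi(s)|\le\mathcal B_T(n)\qquad\text{for all interior root arms }s\text{ and all }1\le n\le T \tag{6}$$
fails with probability at most $KT\cdot2T^{-3}\le2/T$. Assume from now on that it holds. Then, for every root arm $s$ and every $n\ge1$,
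$$s\text{ is pulled at least }n\text{ times}\quad\Longrightarrow\quad\Delta(s)\le r_n\doteq\sqrt{\frac{12\log T}{n}}. \tag{7}$$
For $n=1$ this holds because $r_1\ge1$. For $n\ge2$, Lemma 2(i) shows that $s$ failed (2) after $n-1$ pulls, so (6) gives $\Delta(s)\le2\mathcal B_T(n-1)\le r_n$.

*Step 2. Reduction to the root.* To prove (5), we may suppose that $\mathcal R_T>L/K$. By (1), this gives $|\hat s-s_*|>1/K$, so no root cell contains both $\hat s$ and $s_*$. By (6), a root arm labelled low under the careful test has $\psi(s)<\mu_*$, and one labelled high has $\psi(s)>\mu_*$. A cell between two such arms contains $s_*$, which rules out the first alternative of Lemma 2(ii).

Hence the root receives at least $T/2$ pulls, and no root arm is pulled more often than $\hat s$. Let $M$ be the number of pulls of $\hat s$. Applying (7) to $\hat s$ gives
$$r_n\ge\mathcal R_T>c/K\qquad\text{for }1\le n\le M. \tag{8}$$

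*Step 3. Counting the pulls.* Let $A_n$ be the number of root arms pulled at least $n$ times. By (7) and (1), these arms lie within $r_n/c$ of $s_*$. They are at least $1/K$ apart, so for $n\le M$,
$$A_n\le1+\frac{2Kr_n}{c}\le\frac{3Kr_n}{c},$$
where the second inequality uses (8). The total number of root pulls is $A_1+\dots+A_M$. Since $\sum_{n\le M}n^{-1/2}\le2\sqrt M$,
$$\frac T2\le\sum_{n=1}^MA_n\le\frac{6K}{c}\sqrt{12M\log T}=\frac{72\,K\log T}{c\,r_M}\le\frac{72\,K\log T}{c\,\mathcal R_T}.$$
This proves (a).

Part (b) is a substitution. If $T\ge16$, then $\log T/T\le\rho_T^2$ and $1/(2\rho_T)\le K\le1/\rho_T\le T$, so both terms of (5) are at most $C_\psi\rho_T$. If $3\le T\le15$, then $\rho_T^2\ge(\log3)(\log\log3)/15>1/150$, so $C_\psi\rho_T\ge144\rho_T>1\ge\mathcal R_T$. ■

The same substitution, with $\sqrt{\log T/T}$ in place of $\rho_T$, gives a better rate.

**Corollary 4.** *Under Assumption 1, if $T\ge16$ and ZOOM is run with $K=\lfloor\sqrt{T/\log T}\rfloor$, then $\mathcal R_T\le C_\psi\sqrt{\log T/T}$ with probability at least $1-2/T$.*

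Because $\mathcal R_T\le1$, each of these bounds also holds for $\mathbb E(\mathcal R_T)$ after adding $2/T$.

**Comparison with the original proof.** Three parts of the argument in Appendix B of Audiffren (2023) are no longer needed.

- *The analysis of the tree.* That proof requires concentration on every grid reached with the careful test, a random family, and bounds the gaps at each depth (Lemmas 12 and 13 and Corollary 15 there). Event (6) concerns a fixed list of arms, and we use nothing about observations below the root.
- *The identification of the output.* That proof sorts the root arms into classes by distance to $s_*$, sums the pulls of all classes but the nearest, and concludes by a majority argument (Proposition 17 there). Step 3 treats all arms alike and bounds the regret directly.
- *The asymptotic step.* The majority argument needs the distant arms to use less than a third of the budget, and their share is bounded by $\pi^2/(2c^2\log\log T)$. It therefore applies only when $T>\exp\exp(3\pi^2/(2c^2))$, which exceeds $10^{10^6}$. All smaller horizons must be absorbed into $C_\psi$. Inequality (5) holds for every $T\ge3$, and our constant is linear in $L$ and $1/c$.

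The original count also assigns all $T$ pulls to the root when no careful zoom occurs, although fast rounds may be spent in subgrids. Lemma 2 accounts for those rounds.

### 4.3 Regret Lower Bound

The classical two-point argument, used for Theorem 5 of Audiffren (2023), also shows that Corollary 4 is sharp. It suffices to leave the distance between the two thresholds free.

**Theorem 5 (Regret Lower Bound).** *Let $0<\mu_*<1$, $m=\min(\mu_*,1-\mu_*)$ and $0<\varepsilon\le m/2$. For every algorithm and every $T$, there is a response function with $\psi'(s_*)=1$, satisfying (1) with $c=m/2$ and $L=1$, for which*
$$\mathbb P(\mathcal R_T\ge\varepsilon)\ge\tfrac14\exp(-16T\varepsilon^2/m).$$

The proof is in Appendix B. As in the original construction, the response function may depend on $T$.

For large $T$, taking $\varepsilon=\sqrt{m/(16T)}$ recovers the lower bound of order $1/\sqrt T$ on the expected regret. Taking $\varepsilon=\sqrt{m\log T/(32T)}$ gives probability at least $1/(4\sqrt T)$, which exceeds $2/T$. Thus, at confidence $1-2/T$, no algorithm improves on the order $\sqrt{\log T/T}$ uniformly over the functions satisfying (1) with these constants.

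## 5 Conclusion

The regret bound for ZOOM follows from a single count of the pulls on its first grid. The factor $\log\log T$, which the original proof uses to make the pulls of distant arms negligible, can be dropped from both the grid size and the bound. Since the algorithm enters only through Lemma 2, the same guarantee holds for any other scan, endpoint rule or fast test that preserves that lemma.

## Appendix A. Conventions in the Definition of ZOOM

Two sets of formulas in Audiffren (2023) must be read together with the text around them.

- The maximum and minimum that select a cell (Section 4.1.3 there) describe a search outward from the middle arm, as in our step 1. We use this only to obtain Lemma 2(i), a property on which the original proof also relies.
- The depth of the output (Section 4.1.5 there) counts only grids reached with the careful test. This is stated just after the formula, and again in the original proof.

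One could instead find the output grid by a further careful descent after round $T$. Lemma 2(ii) then still holds. If that descent zooms, the first alternative applies. If it does not, then no odd round zoomed, and the second applies. Indeed, a careful zoom leaves the root statistics unchanged, and careful labels are also fast labels, so every later descent would select the same root cell and zoom again.

## Appendix B. Regret Lower Bound: Proof of Theorem 5

Let $h(x)=\max\{-m/2,\min(x,m/2)\}$, and define
$$s_\pm=\tfrac12\pm\varepsilon,\qquad\psi_\pm(s)=\mu_*+h(s-s_\pm).$$
Each $\psi_\pm$ is continuous and non-decreasing, with derivative $1$ at its threshold $s_\pm$. Each satisfies (1) with the stated constants, since $(m/2)|x|\le|h(x)|\le|x|$ for $|x|\le1$.

The two functions take values in $[m/2,1-m/2]$ and differ by at most $2\varepsilon$. The inequality $\log x\le x-1$ gives $\mathsf{kl}(p,q)\le(p-q)^2/(q(1-q))$, and hence
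$$\mathsf{kl}(\psi_+(s),\psi_-(s))\le16\varepsilon^2/m\qquad\text{for all }s\in\mathbb I.$$
Let $\mathbb P_\pm$ be the law of the whole run, including the output, under $\psi_\pm$. By the chain rule for divergences, $\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le16T\varepsilon^2/m$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for any probability measures $P,Q$ on the same space and any event $A$. Therefore
$$\mathbb P_+(\hat s\le\tfrac12)+\mathbb P_-(\hat s>\tfrac12)\ge\tfrac12\exp(-16T\varepsilon^2/m).$$
One of the two terms is at least half of the right-hand side. On the corresponding event, $\hat s$ is at distance at least $\varepsilon$ from the threshold, so $\mathcal R_T\ge h(\varepsilon)=\varepsilon$. ■
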